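# Sensor Scheduling for Complex Networks with Relaying Sensors: Constant-Factor Separability of the Optimal Error and Its Scaling Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a constant factor, the minimum mean-square error in remote estimation of a network of identical coupled linear Gaussian nodes. Sensors exchange data with their neighbors once per step, and $M$ of the $N$ sensors transmit over lossy channels. Packet size is unrestricted and the received packets are pooled. The steady-state error of every node is shown to be comparable to one plus a sum of explicit terms, each depending on the age of only one sensor's data. The constant is independent of the network size, the topology and the ages. The result requires a bounded coupling norm, a detectable network, and an observable node with no hidden mode on the unit circle. The coupling may be directed, strong and destabilizing.

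Two scaling laws follow for connected undirected networks whose modes are detectable over the whole coupling range. If the nodes are unstable over that range and $M$ exceeds a constant, the best worst-node error is exponential in a graph-burning radius, which is at most $\lceil\sqrt{N/M}\rceil$. On unstable toroidal grids, the exact exponent of the best average error is found as $M$ and $N/M$ tend to infinity. For a ring with growth rate $\rho>1$ and success probability $\lambda$, this error is $\rho^{(1+o(1))\sqrt{6N/(\lambda M)}}$. Without acknowledgments, and with $\lambda<1$, it is exponential in $N/M$.

## 1 Introduction

A scheduler for remote estimation decides whose data should be refreshed. To do so, it must know how the estimation error depends on the ages of the data already received.

For independent processes the answer is simple: the total error is a sum of functions of single ages. This separability underlies the Markov decision formulations [2], index policies [3] and stability conditions [4] for that case. Several sensors observing one plant over erasure channels were studied in [5], where stabilizability was characterized without scheduling.

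For dependent processes, the error is a joint function of all the ages. Age-based scheduling was shown to be nearly optimal for a class of linear sources with correlated driving noise in [6]. General correlated sources were treated in [7] by a separable approximation, whose additive error is small when the correlation is weak. Correlated Wiener processes with a full-history receiver were examined in [8].

Dynamically coupled networks were considered by Duan, He, Huang, Chen and Shi [1]. Their sensors communicate with their neighbors at every step and share lossy channels to the nodes. They minimize an upper bound on the error of one particular estimator, and they identify the non-separability of this cost as a main technical obstacle. Two questions remain. How does the *best achievable* error in this architecture depend on the ages? How small can a scheduler make it in a large network?

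This paper answers both questions for unrestricted packets and a pooled receiver. Its contributions are as follows.

1. Under a generic condition on the node matrices, the optimal error of any detectable network is separable in the ages up to a constant factor (Theorem 1). The constant depends on the coupling matrix only through a bound on its norm. No comparable two-sided estimate for dynamically coupled networks appears to be known.
2. For connected undirected networks that are detectable and unstable over the coupling range, and for $M$ above a constant, the optimal worst-node error is exponential in a covering radius of the graph. A polynomial-time policy attains the order of the exponent (Theorem 2).
3. On unstable toroidal grids satisfying the same detectability condition, the exact asymptotic exponent is obtained, with and without acknowledgments (Theorem 3).

Section 2 sets up the problem, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

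*Notations:* $\|\cdot\|$, $\|\cdot\|_F$ and $\rho(\cdot)$ denote the spectral norm, Frobenius norm and spectral radius. $[X]_{ij}$ is the $(i,j)$ block of $X$. For a matrix polynomial or power series, $\|X\|_2^2$ is the sum of the squared Frobenius norms of its coefficients. The relation $a\lesssim b$ means that $a$ is at most a constant times $b$. That constant is independent of $N$, $M$, the ages and the particular coupling matrix.

## 2 Preliminaries and Problem Formulation

### 2.1 State Estimation from Aged Data

Consider the network

$$
x_{k+1,i}=Ax_{k,i}+\sum_{j=1}^N W_{ij}Gx_{k,j}+\omega_{k,i},\qquad y_{k,i}=Cx_{k,i}+\nu_{k,i},
$$

with $x_{k,i}\in\mathbb R^n$ and $x_0=0$. The noises are independent, white, zero-mean and Gaussian, with covariances between $\sigma_0I$ and $\sigma_1I$, where $\sigma_0>0$. The real matrix $W$ satisfies $\|W\|\le d$. In [1], it is a multiple of an adjacency matrix. Put

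$$
\Phi=I\otimes A+W\otimes G,\qquad \mathbf C=I\otimes C .
$$

The graph has an arc from $l$ to $j$ when $W_{jl}\ne0$, and $\operatorname{dist}(l,j)$ is the length of a shortest path from $l$ to $j$.

For an age vector $\Delta\in\mathbb Z_{\ge0}^N$, let $E_{k,i}(\Delta)$ be the minimum mean-square error in estimating $x_{k,i}$ from $\{y_{s,j}:s\le k-\Delta_j,\ 1\le j\le N\}$. Revealing $x_1$ turns the problem at time $k+1$ into the problem at time $k$. Hence $E_{k,i}(\Delta)$ is nondecreasing in $k$. Its limit $E_i(\Delta)$ is the steady-state error.

**Definition 1.** An age vector is *admissible* if $\Delta_l\le\Delta_j+1$ whenever $W_{jl}\neq0$.

Admissibility says that information travels at least as fast as the dynamics. A condition of this type is used for a different purpose in [9].

**Definition 2.** Let $P(w,u)=I-wA-uG$. A point $(w,u)\in\mathbb C^2$ is a *hidden mode* if $P(w,u)\xi=0$ and $C\xi=0$ for some $\xi\ne0$.

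For $w\ne0$, this means that $1/w$ is an unobservable eigenvalue of $(A+(u/w)G,\,C)$. The same pencil appears in the theory of two-dimensional observers [10].

**Assumption 1.** $(A,C)$ is observable, and no hidden mode has $|w|=1$.

**Lemma 1.** *Under Assumption 1, there are finitely many hidden modes. Moreover, there exist an integer $n_0\ge0$, a matrix $\Xi\in\mathbb C^{n\times n_0}$, commuting matrices $S,U\in\mathbb C^{n_0\times n_0}$, and a polynomial $q_0$ without zeros in the closed unit disc, all depending only on $(A,G,C)$, such that:*

1. *every joint eigenvalue $(w,u)$ of $(S,U)$ is a hidden mode with $|w|<1$;*
2. *$\Xi=A\Xi S+G\Xi U$ and $C\Xi=0$;*
3. *the map*
$$
\Pi\Big(\sum_{a,b}f_{ab}w^au^b\Big)=\sum_{a,b}f_{ab}\,\Xi S^aU^b
$$
*takes $\mathbb C[w,u]^{1\times n}$ onto $\mathbb C^{1\times n_0}$, and $\Pi(f)=0$ implies $q_0(w)f=\alpha P+\eta C$ for some polynomial rows $\alpha,\eta$.*

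*If $(\Phi,\mathbf C)$ is detectable, then $\Omega=I\otimes U-W\otimes S$ is invertible.*

Appendix A constructs these matrices. For a detectable network, define

$$
\Gamma=(I\otimes\Xi)\,\Omega^{-1},
$$

with $\Gamma=0$ if $n_0=0$.

**Remark 1.** Let $(A,C)$ be observable. There are no hidden modes if $C$ has full column rank, or if $G=BC$ for some $B$. If $G=I$, the only possible hidden mode is $(0,1)$. In general, replacing $A$ by $aA$ divides each $w$ by $a$, so Assumption 1 holds for all but finitely many $a>0$.

### 2.2 Problem of Interest

As in [1], each sensor hears its in-neighbors once per step, and $M$ sensors are scheduled at each step. Each scheduled packet arrives one step later with probability $\lambda\in(0,1]$, independently of everything else. A policy $\pi$ may use past acknowledgments and randomization, but not measurement values. It is *open-loop* if it does not use acknowledgments.

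Unlike in [1], no estimator or packet format is prescribed. Sensors may forward everything they know, and the received packets are pooled. The resulting error is therefore a lower bound for every estimator and packet format in this architecture.

Let $\tau_{k,j}$ be the age of the last packet received from sensor $j$, with $\tau_{1,j}=1$. The age of sensor $l$'s data at the receiver is

$$
\Delta_{k,l}=\min_j\{\tau_{k,j}+\operatorname{dist}(l,j)\}.\tag{1}
$$

By the triangle inequality, $\Delta_k$ is always admissible. Define

$$
J(\pi)=\limsup_{T\to\infty}\frac1{NT}\sum_{k=1}^T\sum_{i=1}^N\mathbb E\,E_i(\Delta_k),\qquad
J_{\max}(\pi)=\max_i\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\,E_i(\Delta_k).
$$

Note that $J\le J_{\max}$.

**Problem 1.** Determine how $E_i(\Delta)$ depends on $\Delta$, and how the infima of $J$ and $J_{\max}$ depend on the network and on $M$.

## 3 Main Results

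### 3.1 Separability of the Optimal Error

For two nodes $i,j$ and one age $\tau\ge0$, define

$$
c_{ij}(\tau)=\sum_{t=0}^{\tau-1}\big\|[\Phi^t]_{ij}\big\|_F^2+\big\|[\Phi^\tau\Gamma]_{ij}\big\|_F^2 .\tag{2}
$$

The first term measures the noise that entered node $j$ after its last available measurement. The second measures older noise that hidden modes conceal from the other sensors.

**Theorem 1.** *Let Assumption 1 hold. There is a constant $\kappa$, depending only on $A,G,C,d,\sigma_0,\sigma_1$, with the following property. For every $N$, every $W$ with $\|W\|\le d$ and $(\Phi,\mathbf C)$ detectable, every admissible $\Delta$, and every node $i$,*

$$
\frac1\kappa\Big(1+\sum_{j=1}^Nc_{ij}(\Delta_j)\Big)\le E_i(\Delta)\le\kappa\Big(1+\sum_{j=1}^Nc_{ij}(\Delta_j)\Big).
$$

The proof is in Appendix B. It shifts the clock of each node by that node's age, as in the retiming of circuits [11]. Admissibility keeps the shifted coupling causal, and its norm on the unit circle is unchanged. The remaining obstruction to estimation is finite-dimensional at each node and can be computed exactly.

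Averaging Theorem 1 gives the following reduction.

**Corollary 1.** *Under the same hypotheses, put $c_j=\sum_ic_{ij}$, and let $J_{\rm age}(\pi)$ be the upper long-run expected average of $1+N^{-1}\sum_jc_j(\Delta_{k,j})$. Every policy satisfies*
$$
\kappa^{-1}J_{\rm age}(\pi)\le J(\pi)\le\kappa J_{\rm age}(\pi).
$$
*In particular, a minimizer of $J_{\rm age}$ minimizes $J$ within a factor $\kappa^2$.*

**Remark 2.** The cost separates in the data ages $\Delta_j$, and not in the packet ages $\tau_j$. The plant enters the scheduling problem only through $N$ scalar functions, and the remaining interaction is the shortest-path rule (1). The constant $\kappa$ does not deteriorate as the network approaches undetectability, because $\Gamma$ accounts for that effect.

### 3.2 Scheduling on General Undirected Networks

**Assumption 2.** $W$ is symmetric, its graph is connected, and $(A+zG,C)$ is detectable for every $z\in[-d,d]$.

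Let $\rho_+$ and $\rho_-$ be the maximum and minimum of $\rho(A+zG)$ over $z\in[-d,d]$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and fix $\varrho>\max\{1,\rho_+\}$. Every random admissible $\Delta$ satisfies*

$$
\mathbb E\,E_i(\Delta)\lesssim\sum_{t\ge0}\varrho^{2t}\max_j\Pr(\Delta_j\ge t).\tag{3}
$$

*Also, $E_i(\Delta)\gtrsim\rho_-^{2t}$ for every integer $t$ with $0\le 2t<\Delta_i$.*

**Definition 3.** The *burning radius* $\beta$ is the least integer $R\ge1$ such that at most $MR$ balls of radius $R$ cover the graph.

This is an $M$-channel version of the burning number of [12]. The following policy uses a greedy choice of sites that is familiar from approximation algorithms for that number [13].

**Algorithm 1** (with an integer parameter $K\le M$).

1. For $R=1,2,\dots$, greedily choose a maximal set of nodes, called sites, with pairwise distances greater than $2R$. Stop when the set has at most $MR$ sites.
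2. Divide the sites evenly among $\lfloor M/K\rfloor$ groups of $K$ channels.
3. Each group visits its sites cyclically. It schedules the $K$ sensors nearest to its current site, and moves on when at least one of their packets arrives.

A sensor requested more than once in a step transmits once. Unused channels are assigned arbitrarily.

**Theorem 2.** *Let Assumptions 1 and 2 hold. There are positive constants $K,\kappa_1,\kappa_2$, depending only on $A,G,C,d,\sigma_0,\sigma_1,\lambda$, such that the following hold for $K\le M\le N$.*

1. *Algorithm 1 achieves $J\le J_{\max}\le e^{\kappa_1\beta}$. Moreover, $\beta\le\lceil\sqrt{N/M}\rceil$.*
2. *If $\rho_->1$, every policy has $J_{\max}\ge\kappa_2e^{\kappa_2\beta}$.*

Lemma 2 and Theorem 2 are proved in Appendix C.

**Remark 3.** If $\rho(A)>1$, the index minimized in [1] is at least exponential in $N/M$ under every policy. Indeed, it grows exponentially in each node's own packet age, and after an initial period at least half of these ages exceed $\lfloor N/(2M)\rfloor$. With relayed data, the exponent is at most of order $\sqrt{N/M}$. On expander graphs, balls grow exponentially, so $\beta=O(1+\log(N/M))$ and the error is polynomially bounded in $N/M$.

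### 3.3 Exact Exponents on Grids

Let $W$ be $\mu>0$ times the adjacency matrix of the torus $(\mathbb Z/\ell\mathbb Z)^D$. Then $N=\ell^D$. Take $d=2D\mu$, and write $r=N/M$ and $\rho=\rho_+$.

By (1), one packet keeps the data ages at most $t$ on a space-time region shaped like $t\mathcal K$, where

$$
\mathcal K=\{(s,x)\in\mathbb R\times\mathbb R^D:\ s\ge0,\ s+\|x\|_1\le1\},\qquad v=\operatorname{vol}\mathcal K=\frac{2^D}{(D+1)!}.
$$

Let $\vartheta_D$ be the infimum of the densities of coverings of $\mathbb R^{D+1}$ by translates of $\mathcal K$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\rho>1$. Fix the node matrices, the noise bounds, $D$, $\mu$ and $\lambda$. Let $M\to\infty$ and $r\to\infty$.*

*(a) Over all policies,*

$$
\log\inf_\pi J(\pi)\sim2t_*\log\rho,\qquad t_*=\Big(\frac{\vartheta_D\,r}{\lambda v}\Big)^{1/(D+1)}.
$$

*(b) Let $\lambda<1$ and $\gamma=-\log(1-\lambda)$. Over open-loop policies,*

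$$
\log\inf_\pi J(\pi)\sim\frac{2D}{D+1}\,t_0\log\rho,\qquad t_0=\Big(\frac{2r\log\rho}{(D+1)\gamma v}\Big)^{1/D}.
$$

The proof is in Appendix D. For $D=1$, the set $\mathcal K$ is a triangle of area one. Januszewski [14] proved that the least density of a covering of the plane by translates of a triangle is $3/2$. This gives closed forms.

**Corollary 2.** *On rings, under the hypotheses of Theorem 3, the logarithm of the optimal cost is asymptotic to*

$$
\sqrt{\frac{6N}{\lambda M}}\,\log\rho
$$

*with acknowledgments. Without them, and for $\lambda<1$, it is asymptotic to*

$$
\frac NM\cdot\frac{(\log\rho)^2}{-\log(1-\lambda)} .
$$

## 4 Examples

**Case 1: The node model of [1].** Take

$$
A=\begin{bmatrix}1.1&0.5\\0&0.9\end{bmatrix},\qquad G=C=I,\qquad \mu=0.1,\qquad\lambda=0.8,
$$

on a ring. There are no hidden modes, so $\Gamma=0$, and $\rho=1.3$. The sufficient feasibility condition of [1] fails for all large $r$. In the present setting, the optimal exponent is asymptotically about $0.719\sqrt r$ with acknowledgments and $0.0428\,r$ without them.

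**Case 2: The second term in (2) is needed.** Take

$$
A=\begin{bmatrix}3&0\\5/2&0\end{bmatrix},\qquad G=\begin{bmatrix}0&0\\-1&0\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix},
$$

and let $W$ be the adjacency matrix of a ring. Here $\Xi=(1,0)^T$, $S=1/3$ and $U=5/6$. If $\operatorname{dist}(i,j)\ge2$, then $[\Phi^t]_{ij}=0$ for all $t$, so node $j$ never influences node $i$. Nevertheless,

$$
c_{ij}(\tau)=9^{\tau+1}\big[(\tfrac52I-W)^{-1}\big]_{ij}^2\ \ge\ 4\cdot9^{\tau}\,4^{-\operatorname{dist}(i,j)}.
$$

The inequality holds because the ring resolvent is the periodization of the positive kernel $\frac23\,2^{-|x|}$. For $\Delta_j=\operatorname{dist}(i,j)$, all the first terms in (2) vanish, yet $E_i(\Delta)\gtrsim(3/2)^N$.

**Case 3: Admissibility is needed.** Take two scalar nodes with $A=G=C=1$, $W_{12}=W_{21}=1$ and $W_{11}=W_{22}=0$. Either sensor alone observes the whole network. Hence $E_1(0,\tau)$ and $E_1(\tau,0)$ are bounded, whereas $E_1(\tau,\tau)\to\infty$. Every separable function satisfies $f(\tau,\tau)+f(0,0)=f(\tau,0)+f(0,\tau)$. No separable function is therefore comparable to $E_1$ on all age vectors.

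## 5 Conclusion

When sensors relay their neighbors' data, the optimal error of a detectable network of identical nodes satisfying Assumption 1 is, up to a constant, a sum of single-age costs. For the undirected networks considered here, scheduling then reduces to a covering problem. This gives the order of the optimal exponent on general graphs and its exact value on grids. The achievability results rely on unrestricted packets and a pooled receiver. Heterogeneous nodes and hidden modes on the unit circle are not covered.

## Appendices

### A Proof of Lemma 1

Some $n\times n$ minor of the observability matrix of $(A+zG,C)$ is a polynomial in $z$ that is nonzero at $z=0$. Thus hidden modes with $w\ne0$ have finitely many ratios $z=u/w$, and each ratio allows at most $n$ values of $w$. If $w=0$, then $u\ne0$ and $1/u$ is an eigenvalue of $G$. So there are finitely many hidden modes.

Let $\mathcal M$ be the quotient of $\mathbb C[w,u]^{1\times n}$ by the submodule of rows $\alpha P+\eta C$. By the adjugate formula, each $n\times n$ minor of $\begin{bmatrix}P\\C\end{bmatrix}$ annihilates $\mathcal M$. The common zeros of these minors are the hidden modes. By the Nullstellensatz, $\mathcal M$ is finite-dimensional. The joint eigenvalues of multiplication by $w$ and $u$ are zeros of all the minors, so they are hidden modes.

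Split $\mathcal M=\mathcal M_{\rm in}\oplus\mathcal M_{\rm out}$ according to whether the eigenvalues of $w$ lie inside or outside the unit circle. Both parts are invariant under $u$. Identify $\mathcal M_{\rm in}$ with $\mathbb C^{1\times n_0}$, so that $w$ and $u$ act by right multiplication by matrices $S$ and $U$. Let the rows of $\Xi$ be the images of the unit rows.

Then $\Pi$ is the projection onto $\mathcal M_{\rm in}$. It annihilates the rows of $P$ and $C$, which is property 2. Property 3 holds with $q_0$ equal to the characteristic polynomial of $w$ on $\mathcal M_{\rm out}$.

Finally, triangularize $S$ and $U$ simultaneously. Then $\Omega$ is invertible if $uI-wW$ is invertible for each joint eigenvalue $(w,u)$. This is clear for $w=0$. If $w\neq0$ and $Wf=(u/w)f$ with $f\neq0$, then $f\otimes\xi$ is an unobservable eigenvector of $\Phi$ with eigenvalue $1/w$. Since $|w|<1$, this contradicts detectability. ∎

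### B Proof of Theorem 1

The proof uses a division lemma whose constants do not depend on the degree in $w$. Let $H^2$ denote the power series in $w$ with finite norm $\|\cdot\|_2$.

**Lemma 3.** *For each $b_0$ there is a $b_1$ with the following property. Let $f$ be a polynomial row of degree at most $b_0$ in $u$, with $\Pi(f)=0$. Then*
$$
f=\alpha P+\eta C,\qquad \|\alpha\|_2+\|\eta\|_2\lesssim\|f\|_2,
$$
*where $\alpha,\eta$ are polynomials in $u$ of degree at most $b_1$ with coefficients in $H^2$. The constant and $b_1$ depend only on $A,G,C,b_0$.*

*Proof.* Let $q$ be the characteristic polynomial of $S$. Divide in the variable $w$ to get $f=qf_1+f_0$, with $\deg_wf_0<n_0$. The remainder is determined by finitely many values and $w$-derivatives of $f$ at the zeros of $q$. These zeros lie in the open unit disc, so $\|f_0\|_2\lesssim\|f\|_2$. Since $q$ has no zeros on the unit circle, Parseval's identity gives $\|f_1\|_2\lesssim\|f\|_2$. Since $q(S)=0$, also $\Pi(f_0)=0$.

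It follows that $f=\sum_sp_s(w)g_s$ with $\sum_s\|p_s\|_2\lesssim\|f\|_2$, for a fixed finite list of rows $g_s\in\ker\Pi$. The list consists of the unit rows multiplied by $q(w)u^b$ for $b\le b_0$, together with a basis of the rows in $\ker\Pi$ having $\deg_w<n_0$ and $\deg_u\le b_0$.

By Lemma 1, $q_0g_s=\alpha_sP+\eta_sC$. Take $\alpha=\sum_sp_s\alpha_s/q_0$ and $\eta=\sum_sp_s\eta_s/q_0$. The norm bound holds because $1/q_0$ is analytic on a neighborhood of the closed unit disc. ∎

Fix $i$, and let $B=e_i^T\otimes I_n$. Write $F(t)=B\Phi^t$ and $H(t)=B\Phi^t\Gamma$, with blocks $F_j(t)$ and $H_j(t)$.

**Step 1: Algebraic form of the error.** A linear estimator has the form $\sum_{t<k}Y(t)y_{k-t}$, where $Y_j(t)=0$ for $t<\Delta_j$. Its error is

$$
\sum_{t<k}X(t)\omega_{k-1-t}-\sum_{t<k}Y(t)\nu_{k-t},
$$

where the formal series $X=\sum X(t)w^t$ and $Y=\sum Y(t)w^t$ satisfy

$$
X(I-w\Phi)+Y\mathbf C=B,\qquad w^{\Delta_j}\text{ divides }Y_j\text{ for all }j.\tag{4}
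$$

This is the usual affine description of error responses, as in [15]. Let $\mathcal E$ be the infimum of $\|X\|_2^2+\|Y\|_2^2$ subject to (4). Complex coefficients may be allowed, since real parts can be taken. Then

$$
\sigma_0\mathcal E\le E_i(\Delta)\le\sigma_1\mathcal E .
$$

The upper bound follows by truncating a solution of (4). For the lower bound, assume $E_i(\Delta)<\infty$. The optimal estimator at time $k$ is linear, and the first $k$ coefficients of its pair $(X,Y)$ have squared norm at most $E_i(\Delta)/\sigma_0$. A coefficientwise subsequential limit solves (4), and Fatou's lemma gives the bound.

Also $E_i(\Delta)\gtrsim1$. Indeed, even if $x_{k-1}$ and all measurements up to time $k$ are revealed, $\omega_{k-1,i}$ is seen only through one noisy measurement.

**Step 2: Retiming.** Let $\Lambda=\operatorname{diag}(w^{\Delta_j})$, tensored with an identity matrix where needed. Put

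$$
V(w)=w\Lambda W\Lambda^{-1},\qquad\text{so that}\qquad V_{lj}(w)=W_{lj}\,w^{1+\Delta_l-\Delta_j}.
$$

By admissibility, $V$ is a polynomial. On $|w|=1$, the matrix $\Lambda$ is unitary, so $\|V(w)\|\le d$. Define

$$
\Psi=I-wI\otimes A-V(w)\otimes G=\Lambda(I-w\Phi)\Lambda^{-1}.
$$

Since $\det\Psi=\det(I-w\Phi)$ equals one at $w=0$, the matrix $\Psi$ is invertible as a formal power series.

Fix an integer $k\ge\max_j\Delta_j$, and define block rows by

$$
X^0_j=\sum_{t<\Delta_j}F_j(t)w^t,\qquad X^1_j=\sum_{t=\Delta_j}^{k-1}F_j(t)w^{t-\Delta_j}.
$$

Telescoping gives $B=(X^0+X^1\Lambda)(I-w\Phi)+w^kF(k)$. Therefore

$$
a:=\big(B-X^0(I-w\Phi)\big)\Lambda^{-1}=X^1\Psi+F(k)w^k\Lambda^{-1}.\tag{5}
$$

The second expression shows that $a$ is a polynomial. The first shows that $\|a\|_2\lesssim1+\|X^0\|_2$.

In (4), $Y$ determines $X$. Since $\Psi$ is invertible, the solutions of (4) are exactly $X=X^0+\tilde X\Lambda$ and $Y=\tilde Y\Lambda$, where the power series $\tilde X,\tilde Y$ satisfy

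$$
\tilde X\Psi+\tilde Y\mathbf C=a.\tag{6}
$$

In each block, $X^0$ and $\tilde X\Lambda$ involve disjoint powers of $w$. Hence

$$
\mathcal E=\|X^0\|_2^2+\inf_{(6)}\big(\|\tilde X\|_2^2+\|\tilde Y\|_2^2\big).\tag{7}
$$

Let $H^\Delta$ be the block row with blocks $H_j(\Delta_j)$. By (2),

$$
\sum_jc_{ij}(\Delta_j)=\|X^0\|_2^2+\|H^\Delta\|_F^2.\tag{8}
$$

**Step 3: The obstruction.** Apply $\Pi$ to block rows one row and one block at a time. Since $\rho(S)<1$, it extends boundedly to rows with entries in $H^2$. For a block row $Z$ with blocks in $\mathbb C^{n\times n_0}$, define

$$
\mathcal T(Z)_j=Z_jU-\sum_lZ_lV_{lj}(S).
$$

This map is injective. To see this, triangularize $S$ and $U$ simultaneously. The diagonal blocks of $\mathcal T$ are then right multiplications by $uI-V(w)$ at the joint eigenvalues. The identity $\det(uI-V(w))=\det(uI-wW)$ holds for $w\ne0$ by similarity, and for $w=0$ by continuity. These determinants are nonzero because $\Omega$ is invertible.

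Let $\tilde XG$ denote the block row with blocks $\tilde X_jG$. Property 2 of Lemma 1 gives $\Pi(\tilde X_j(I-wA))=\Pi(\tilde X_jG)U$. Hence, for all $\tilde X,\tilde Y$ with entries in $H^2$,

$$
\Pi(\tilde X\Psi+\tilde Y\mathbf C)=\mathcal T\big(\Pi(\tilde XG)\big).\tag{9}
$$

The key identity is

$$
\Pi(a)=\mathcal T(H^\Delta).\tag{10}
$$

To prove it, note that $I\otimes S$ commutes with $\Omega$, and that property 2 gives

$$
I\otimes\Xi-\Phi(I\otimes\Xi S)=(I\otimes G\Xi)\Omega .
$$

Thus $\Gamma\Omega=I\otimes\Xi$ and $\Gamma-\Phi\Gamma(I\otimes S)=I\otimes G\Xi$. Multiplying these on the left by $B\Phi^t$ gives

$$
H_j(t)U-\sum_lW_{lj}H_l(t)S=F_j(t)\Xi,\tag{11}
$$

$$
H_j(t)=F_j(t)G\Xi+H_j(t+1)S.\tag{12}
$$

Put $Z_j=H_j(k)S^{k-\Delta_j}$. Multiplying (11) at $t=k$ on the right by $S^{k-\Delta_j}$ yields

$$
\Pi\big(F(k)w^k\Lambda^{-1}\big)=\mathcal T(Z).
$$

Iterating (12) from $t=\Delta_j$ to $t=k-1$ yields $H^\Delta=\Pi(X^1G)+Z$. Together with (5) and (9), these two relations prove (10).

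**Step 4: Lower bound.** By (9), (10) and the injectivity of $\mathcal T$, every $H^2$ solution of (6) satisfies

$$
\Pi(\tilde X_jG)=H_j(\Delta_j)\qquad\text{for each }j.
$$

Hence $\|H_j(\Delta_j)\|_F^2\lesssim\|\tilde X_j\|_2^2$. Summing over $j$ and using (7) and (8) gives $\sum_jc_{ij}(\Delta_j)\lesssim\mathcal E$. With Step 1, this proves the lower bound.

**Step 5: Upper bound.** Since $\Pi$ is onto, there is a fixed polynomial matrix $\Theta(w,u)$ of size $n_0\times n$ with $\Pi(\Theta)=I$. Define

$$
g_j=H_j(\Delta_j)\Theta,\qquad f=a-g\,\big((uI-V(w))\otimes I\big),
$$

with $g=0$ if $n_0=0$. By (10), $\Pi(f)=0$. The degree of $f$ in $u$ is bounded by a constant. Parseval's identity and the bound $\|V(w)\|\le d$ give

$$
\|f\|_2\lesssim\|a\|_2+\|H^\Delta\|_F .
$$

Apply Lemma 3 to each row of each block of $f$, and sum the squared norms. This gives

$$
a=g\big((uI-V)\otimes I\big)+\alpha\,(I\otimes P)+\eta\,\mathbf C,\qquad\|\alpha\|_2+\|\eta\|_2\lesssim\|f\|_2.\tag{13}
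$$

For a block row $p=\sum_bp^{(b)}(w)u^b$, define the right substitution

$$
p^\sharp=\sum_bp^{(b)}(w)\,\big(V(w)^b\otimes I\big).
$$

This operation fixes $a$ and annihilates the first term on the right of (13). Since $V\otimes I$ acts only on node indices, it sends the other two terms to $\alpha^\sharp\Psi$ and $\eta^\sharp\mathbf C$. Thus $(\alpha^\sharp,\eta^\sharp)$ solves (6). Only powers $V^b$ with $b\le b_1$ occur, so

$$
\|\alpha^\sharp\|_2+\|\eta^\sharp\|_2\lesssim\|f\|_2\lesssim1+\|X^0\|_2+\|H^\Delta\|_F.
$$

Equations (7) and (8), with Step 1, give the upper bound. ∎

### C Proofs of Lemma 2 and Theorem 2

**Proof of Lemma 2.** Diagonalize $W$ with orthonormal real eigenvectors $f_s$ and eigenvalues $z_s\in[-d,d]$. Then $\Phi$ and $\Omega$ split into the blocks $A+z_sG$ and $U-z_sS$. By Assumption 2, the network is detectable.

The eigenvalues $u-zw$ of $U-zS$ are nonzero for all $z\in[-d,d]$. Otherwise $w\neq0$, and $1/w$ would be an unstable unobservable eigenvalue of $(A+zG,C)$. Compactness gives $\|\Gamma\|\lesssim1$. Cauchy's formula on the circle of radius $\varrho$ gives $\|\Phi^t\|\lesssim\varrho^t$. Now

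$$
\mathbb E\,c_{ij}(\Delta_j)\le\sum_{t\ge0}\Pr(\Delta_j\ge t)\big(\|F_j(t)\|_F^2+\|H_j(t)\|_F^2\big).
$$

The last factor, summed over $j$, is at most $n(1+\|\Gamma\|^2)\|\Phi^t\|^2$. Theorem 1 then gives (3).

Next, let $2t<\Delta_i$. If $F_j(t)\ne0$, then $\operatorname{dist}(i,j)\le t$, and so $\Delta_j\ge\Delta_i-t>t$. Therefore

$$
\sum_jc_{ij}(\Delta_j)\ge\|F(t)\|_F^2=\sum_sf_s(i)^2\,\|(A+z_sG)^t\|_F^2\ge\rho_-^{2t}.
$$

Theorem 1 gives the second assertion. ∎

**Proof of Theorem 2, part 1.** A ball of radius $\beta$ contains at most one of any collection of sites separated by more than $2\beta$. So Algorithm 1 stops at some $R\le\beta$. Every node is within distance $2R$ of a site. Each group has at most $2KR$ sites. By connectivity, the sensors used for a site are within distance $K$ of it.

Given $b>1$, choose $K$ with $(1-\lambda)^K\le1/(2b)$. A group succeeds independently at each step, with probability $1-(1-\lambda)^K$. For $s\ge2KR$, the probability of fewer than $2KR$ successes in $s$ steps is at most

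$$
2^s(2b)^{-(s-2KR)}=(2b)^{2KR}b^{-s}.
$$

The last expression is also a valid bound for smaller $s$, since it then exceeds one.

If a group has at least $2KR$ successes in the last $s$ steps, every node within $2R$ of one of its sites has age at most $s+2R+K$. For $s\ge k$, the same age bound follows from $\Delta_{k,j}\le k$. Hence

$$
\Pr(\Delta_{k,j}\ge t)\le e^{\kappa'\beta}\,b^{-t}\qquad\text{for all }k,j,t,\tag{14}
$$

where $\kappa'$ depends only on $b$ and $\lambda$. Taking $b=2\varrho^2$ in (3) proves the cost bound.

A closed walk around a spanning tree visits all nodes in $2N-1$ positions. One ball of radius $R$ covers $2R+1$ consecutive positions, so $\lceil N/R\rceil$ balls cover the graph. Thus $\beta\le\lceil\sqrt{N/M}\rceil$.

**Part 2.** The case $\beta=1$ follows from $E_i\gtrsim1$. Otherwise, let $R=\beta-1$. A maximal set $\mathcal I$ of nodes with pairwise distances greater than $R$ has more than $MR$ elements, because its balls of radius $R$ cover the graph.

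At a time $k>R$, a node with age at most $R/2$ lies within distance $R/2$ of a sensor scheduled during the last $\lfloor R/2\rfloor$ steps. There are at most $MR/2$ such sensors, and each is that close to at most one element of $\mathcal I$. So at least half of $\mathcal I$ has age greater than $R/2$.

By Lemma 2, these nodes have error $\gtrsim\rho_-^{2\lfloor R/4\rfloor}$. Averaging over $\mathcal I$ and over time proves the claim. ∎

### D Proof of Theorem 3

Fix $1<\varrho_0<\rho<\varrho$. The eigenvalues of $W$ are $2\mu\sum_{\iota=1}^D\cos(2\pi a_\iota/\ell)$, with $a\in(\mathbb Z/\ell\mathbb Z)^D$. For large $\ell$, a fixed positive fraction of these eigenvalues $z$ satisfy $\rho(A+zG)\ge\varrho_0$. By translation symmetry,

$$
\sum_i\|[\Phi^t]_{ij}\|_F^2=\frac{\|\Phi^t\|_F^2}{N}\gtrsim\varrho_0^{2t}.
$$

Theorem 1 therefore gives, for every integer $t\ge0$,

$$
\frac1N\sum_iE_i(\Delta)\gtrsim\varrho_0^{2t}\,\frac{\#\{j:\Delta_j>t\}}N.\tag{15}
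$$

**Part (a), lower bound.** Fix $\delta\in(0,1)$ and put $t=\lfloor(1-\delta)t_*\rfloor$. For a horizon $T$, let $\mathcal D$ be the set of space-time points of successful transmissions before $T$. Include $N$ points at time $0$ for the initial condition. Under any policy, $\mathbb E|\mathcal D|\le N+\lambda MT$. Let

$$
\mathcal B=\{(k,j):1\le k\le T,\ \Delta_{k,j}>t\}.
$$

By (1), the translates of $t\mathcal K$ at the points of $\mathcal D\cup\mathcal B$ cover all integer points at times $1,\dots,T$, modulo $\ell$ in space. Repeat this arrangement with period $T$ in time and $\ell$ in space. Since

$$
t\mathcal K+[0,1]^{D+1}\subset(t+D+1)\mathcal K,
$$

the enlarged translates cover $\mathbb R^{D+1}$. Consequently,

$$
\vartheta_D\le v\,(t+D+1)^{D+1}\,\frac{|\mathcal D|+|\mathcal B|}{NT}.
$$

Taking expectations gives, for large $r$,

$$
\liminf_{T\to\infty}\frac{\mathbb E|\mathcal B|}{NT}\ge\frac{\vartheta_D}{v(t+D+1)^{D+1}}-\frac\lambda r\gtrsim\frac1r .
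$$

By (15), $J\gtrsim\varrho_0^{2t}/r$. Since $\log r=o(t_*)$, the lower bound follows on letting $\delta\downarrow0$ and $\varrho_0\uparrow\rho$.

**Part (a), upper bound.** Fix $0<\delta<1/100$.

*Jobs.* There is a covering by translates of $\mathcal K$ at the points $\mathcal P+L\mathbb Z^{D+1}$, with $\mathcal P$ finite and

$$
|\mathcal P|v/L^{D+1}\le(1+\delta)\vartheta_D .
$$

To obtain it, take the members of a nearly optimal covering that meet a suitable large cube, and repeat them periodically.

Since $\ell/t_*\to\infty$, one can choose integers $m\to\infty$ such that

$$
s:=\frac{\ell}{mL}=(1+4\delta+o(1))\,t_*.
$$

Scale the covering by $s$ and apply the shear $(k,x)\mapsto(k+x_1/m,x)$. Call the resulting translation points *jobs*. They are $\ell$-periodic in space, because $\ell/m=sL$ is a period in time. Every point $(k,x)$ has a job $(k',x')$ with

$$
k-k'\ge-s/m,\qquad k-k'+\|x-x'\|_1\le s+s/m.\tag{16}
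$$

For each element of $\mathcal P$, the job times form an arithmetic progression of step $sL/m$, with $m^{D-1}$ jobs on the torus at each time. Put $h=\lceil\delta s\rceil$. The number of jobs in any time interval of length $h$ is eventually at most

$$
|\mathcal P|\,m^{D-1}\Big(\frac{hm}{sL}+1\Big)\le(1+\delta+o(1))\Big(\frac{t_*}s\Big)^{D+1}\lambda Mh\le(1-6\delta)\lambda Mh.
$$

*Reserve channels.* Run Algorithm 1 on $\lceil\delta M\rceil$ channels, with its parameter chosen for $b=4\varrho^4$. Covering the torus by boxes shows that the corresponding burning radius is $O(t_*)$. By (14), there is a constant $\kappa''$ such that

$$
\Pr(\Delta_{k,j}\ge t)\le e^{\kappa''t_*}(4\varrho^4)^{-t},\tag{17}
$$

whatever the other channels do.

*Serving the jobs.* Choose a constant integer $K'$ with $2\delta^3\lambda^2K'\ge\kappa''$. For large $M$, the other channels form at least $(1-2\delta)M/K'$ groups of size $K'$.

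For each integer $a\ge3$, jobs with times in $[ah,(a+1)h)$ are served during steps $(a-2)h,\dots,(a-1)h-1$. They are divided evenly, so each group receives at most $(1-3\delta)\lambda K'h$ of them. Give each job $K'$ candidate sensors within distance $D+K'$ of its position.

At each step, a group with work remaining schedules $K'$ distinct sensors, each a candidate designated to one unfinished job. It uses $K'$ different jobs whenever that many remain. Such sensors can be chosen greedily. A job is finished when a packet designated to it arrives. A sensor requested by several groups transmits once, and all of them use the outcome.

Each group thus sees independent Bernoulli trials. Successes are wasted only when fewer than $K'$ jobs remain, so at most $K'^2$ are wasted. By Hoeffding's inequality, the probability that a group fails to finish is eventually at most

$$
\Pr\big(\operatorname{Bin}(K'h,\lambda)\le(1-3\delta)\lambda K'h+K'^2\big)\le e^{-2\delta^2\lambda^2K'h}\le e^{-\kappa''t_*}.
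$$

*Cost.* Suppose the job in (16) is finished. Its packet was sent between times $k'-3h$ and $k'-h-1$. Since $s/m\le h$ eventually, it arrives by time $k$. The age at $(k,x)$ is then at most

$$
s+s/m+3h+D+K'\le t_1:=(1+10\delta)t_*.
$$

Hence $\Pr(\Delta_{k,j}>t_1)\le e^{-\kappa''t_*}$ after a finite initial period. The geometric mean of this bound and (17) gives

$$
\Pr(\Delta_{k,j}\ge t)\le(2\varrho^2)^{-t}\qquad\text{for }t>t_1.
$$

By (3), $J\lesssim\varrho^{2t_1}$. Letting $\delta\downarrow0$ and $\varrho\downarrow\rho$ proves (a).

**Part (b), lower bound.** Condition on an open-loop schedule. Let $n_{k,j}(t)$ count its transmissions $(k',j')$ with $k'<k$ and $k-k'+\operatorname{dist}(j,j')\le t$. For $k>t$,

$$
\Pr(\Delta_{k,j}>t)=e^{-\gamma n_{k,j}(t)},
$$

and for $k\le t$ this probability is zero.

Each transmission is counted for at most $(v+o(1))t^{D+1}$ pairs $(k,j)$ as $t\to\infty$. So the long-run average of $n_{k,j}(t)$ is at most $(v+o(1))t^{D+1}/r$. Jensen's inequality and (15) give

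$$
\log J\ge2t\log\varrho_0-(\gamma v+o(1))\,t^{D+1}/r-O(1).
$$

The function $2t\log\rho-\gamma vt^{D+1}/r$ has its maximum $\frac{2D}{D+1}t_0\log\rho$ at $t_0$. Take $t=\lfloor t_0\rfloor$ and let $\varrho_0\uparrow\rho$.

**Part (b), upper bound.** Choose an integer $h$ with $r^{1/(D+1)}\ll h\ll r^{1/D}$. Divide each spatial axis into $m=\lfloor\ell/h\rfloor$ nearly equal intervals, and divide time into frames of $h$ steps. In each frame, schedule once each of

$$
\lfloor Mh/m^D\rfloor=(1+o(1))\,h^{D+1}/r
$$

distinct sensors in every spatial box. This respects the channel budget, and the boxes contain enough sensors because $h/r\to0$.

Fix $\delta>0$ and a large constant $B_0$. In the range $\delta t_0\le t\le B_0t_0$, one has $h\ll t\ll\ell$. Counting the whole cells in the backward pyramid gives, uniformly for $k>t$,

$$
n_{k,j}(t)\ge(v-o(1))\,t^{D+1}/r.
$$

Let $t_2=\lfloor B_0t_0\rfloor$. For $t>t_2$, the backward pyramid of height $t$ contains at least $t/(2t_2)$ disjoint stacked pyramids of height $t_2$. Thus, for $k>t$,

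$$
\gamma n_{k,j}(t)\ge t\,\frac{(B_0^D-o(1))\log\rho}{D+1}\ge t\log(2\varrho^2),
$$

where $B_0$ is fixed large enough for all $\varrho\le\rho+1$.

Split the sum (3) into three ranges. The terms with $t<\delta t_0$ contribute $O(\varrho^{2\delta t_0})$. Those with $t>t_2$ contribute $O(1)$. The remaining terms contribute at most

$$
\exp\Big(\max_{0\le t\le B_0t_0}\big\{2t\log\varrho-\gamma vt^{D+1}/r\big\}+o(t_0)\Big).
$$

Letting $\delta\downarrow0$ and $\varrho\downarrow\rho$ proves (b). ∎
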